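\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\etab}{\bar\eta}
\newcommand{\TV}[1]{\left\Vert #1\right\Vert_{\mathrm{TV}}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zero}{\mathbf{0}}

\title{A short construction of measures with prescribed\\ $\eta$-mixing coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\eta$-mixing coefficients of a random sequence measure how far a change in one observation can move the distribution of later ones. Kontorovich proved that every strictly upper-triangular matrix with entries in $[0,1]$, whose rows are nonincreasing to the right of the diagonal, is the $\eta$-mixing matrix of a random sequence over a finite state space.

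We give a short proof of this theorem. The sequence is defined by one explicit formula in independent bits, and its coefficients are read off from a telescoping product. With a further argument we show that six states suffice, whatever the length of the sequence. We also realize every nondecreasing rate $r$ with $1\le r(n)\le n$ exactly, as the $\eta$-mixing rate of a binary (in general nonstationary) process.
\end{abstract}

\section{Introduction}
\subsection{Preliminaries}

Mixing coefficients allow limit theorems and concentration inequalities to be extended from independent to dependent random variables. For any such family of coefficients, one would like to know which values can occur. For the classical strong mixing conditions, see the examples of Kesten and O'Brien \cite{kesten76} and the survey of Bradley \cite{bradley05}. This note concerns the same question for $\eta$-mixing.

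Let $\Omega$ be a finite set and let $(X_1,\ldots,X_n)$ have distribution $\mu$ on $\Omega^n$. Write $X_j^n=(X_j,\ldots,X_n)$, and $\calL$ for the law of a random variable. For $1\le i<j\le n$, put
\begin{equation}\label{eq:def}
\etab_{ij}(\mu)=\max_{y,w,w'}\TV{\calL(X_j^n\mid X_1^i=yw)-\calL(X_j^n\mid X_1^i=yw')}.
\end{equation}
As in Kontorovich and Ramanan \cite[(1.1)]{kontram08}, the maximum runs over those $y\in\Omega^{i-1}$ and $w,w'\in\Omega$ for which both conditioning events have positive probability.

These numbers govern the concentration inequalities of Samson \cite{samson00} and of \cite{kontram08}; Chazottes et al.\ \cite{chazottes07} work with a closely related coupling matrix. For instance, let $\Delta_n$ be the upper-triangular matrix with ones on the diagonal and the $\etab_{ij}$ above it, and let $\Vert\Delta_n\Vert_\infty$ be its largest row sum. By \cite[Theorem 1.1]{kontram08}, a function that is $1$-Lipschitz in the Hamming metric has subgaussian deviations on the scale $\sqrt n\,\Vert\Delta_n\Vert_\infty$.

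Following Kontorovich \cite{kont07}, call an $n\times n$ matrix $H=(h_{ij})$ \emph{valid} if
\begin{itemize}
\item[(P1)] $h_{ij}=0$ whenever $i\ge j$;
\item[(P2)] $0\le h_{ij}\le1$ whenever $i<j$;
\item[(P3)] $h_{ij}\ge h_{ij'}$ whenever $i<j<j'$.
\end{itemize}
The coefficients \eqref{eq:def}, padded with zeros, always form a valid matrix: (P3) holds because passing to a marginal cannot increase total variation distance.

\subsection{Main results}

The main theorem of \cite{kont07} (Theorem 2.7 there) is the converse: every valid matrix is the $\eta$-mixing matrix of some measure. Our purpose is to give a simpler proof, in Theorem \ref{thm:main}, with the same state space $\{0,1\}^{n-1}$.

The argument in \cite{kont07}, the only earlier one we know of, realizes one row at a time. It repeatedly reweights a measure on $\{0,1\}^n$ in a backward induction. Each weight is obtained from a continuity lemma and the intermediate value theorem, and each step must be shown to preserve the coefficients already set. The rows are then assembled by means of a two-sided bound for products of measures.

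We keep the plan of \cite{kont07}, in which row $k$ has its own binary coordinate, carrying a fair bit at time $k$ and noisy copies of it afterwards. What we change is the noise. There it is symmetric; here a $1$ may turn into a $0$, but a $0$ never turns into a $1$. This is the Z-channel of information theory. The distance in \eqref{eq:def} then becomes the probability that some $1$ survives, and the noise levels can be written down by the familiar factorization of a survival function into one-step survival probabilities, with time reversed. All the entries of the matrix are verified at once, with no continuity argument, inductive reweighting or product lemma.

The same device answers the questions raised in Remarks 2.8 and 2.10 of \cite{kont07}. The first asks whether fewer than $2^{n-1}$ states will do, and suggests that a bounded number probably will not. Theorem \ref{thm:six} shows that six suffice. The second concerns the growth of $\Vert\Delta_n\Vert_\infty$ for an infinite process, which is prescribed in \cite{kont07} in a $\limsup$ sense, using uncountably many states. Proposition \ref{prop:rate} achieves $\Vert\Delta_n\Vert_\infty=r(n)$ for all $n$ with two states, for any nondecreasing $r$ with $1\le r(n)\le n$. As in \cite{kont07}, stationarity is not required. Neither of these two results is used in the proof of Theorem \ref{thm:main}.

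\subsection{Notation}

Juxtaposition of sequences denotes concatenation, $\zero$ is an all-zero vector, and a \emph{bit} is a $\{0,1\}$-valued random variable. For probability measures $P,Q$ on a finite set,
\[
\TV{P-Q}=\tfrac12\sum_x|P(x)-Q(x)|=\max_S\,[P(S)-Q(S)]=1-\sum_x\min\{P(x),Q(x)\}.
\]
The expression as a maximum gives the standard coupling bounds: if $U,V$ are defined on one probability space, then for every set $S$,
\begin{equation}\label{eq:tv}
\Prob\{V\in S\}-\Prob\{U\in S\}\;\le\;\TV{\calL(V)-\calL(U)}\;\le\;\Prob\{U\ne V\}.
\end{equation}

\section{Constructions and proofs}

We start with Kontorovich's theorem.

\begin{thm}\label{thm:main}
Let $n\ge2$, let $H$ be a valid $n\times n$ matrix and let $\Omega=\{0,1\}^{n-1}$. There is a probability measure $\mu$ on $\Omega^n$ with $\etab_{ij}(\mu)=h_{ij}$ for all $1\le i<j\le n$.
\end{thm}

\begin{proof}
For $1\le k<t\le n$, put $q_{kt}=(1-h_{kt})/(1-h_{k,t+1})$, where $h_{k,n+1}=0$ and $0/0=0$. By (P2) and (P3), we have $q_{kt}\in[0,1]$ and $1-h_{kt}=q_{kt}(1-h_{k,t+1})$, so
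\begin{equation}\label{eq:tel}
\prod_{t=j}^n q_{kt}=1-h_{kj},\qquad k<j\le n.
\end{equation}
Take independent bits $B_k$ and $Z_{kt}$ ($1\le k<n$, $1\le t\le n$), where $B_k$ is fair, $Z_{kt}=0$ for $t<k$, $Z_{kk}=1$, and $\Prob\{Z_{kt}=0\}=q_{kt}$ for $t>k$. Let $\mu$ be the law of the sequence
\[
X_t=(B_1Z_{1t},\;B_2Z_{2t},\;\ldots,\;B_{n-1}Z_{n-1,t}),\qquad 1\le t\le n.
\]

Fix $i<j$. The past $X_1^i$ reveals $B_1^i$, since $B_k$ is the $k$th coordinate of $X_k$. It is independent of all the other bits that enter $X_j^n$, namely the $B_k$ with $k>i$ and the $Z_{kt}$ with $t\ge j$. The conditional law of $X_j^n$ is therefore obtained by substituting the revealed values for $B_1^i$.

Two pasts $yw$ and $yw'$ reveal the same $B_1^{i-1}$. If they also reveal the same $B_i$, the two conditional laws coincide. Suppose they reveal different values of $B_i$; this case does occur, because $B_i$ is fair and independent of $X_1^{i-1}$. Let $U$ and $V$ be the results of the two substitutions in $X_j^n$, with $B_i=0$ and $B_i=1$ respectively, and let
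\[
E=\{Z_{it}=1\text{ for some }t\ge j\}.
\]
Outside $E$ we have $U=V$. On $E$, some term of $V$ has $i$th coordinate $1$, which never happens for $U$. Thus both bounds in \eqref{eq:tv} equal $\Prob(E)$, and \eqref{eq:tel} gives
\[
\etab_{ij}(\mu)=\Prob(E)=1-\prod_{t=j}^nq_{it}=h_{ij}.\qedhere
\]
\end{proof}

\begin{rem}
The substitution rule also defines a conditional law for pasts of probability zero. With this version of the conditional laws, the same proof applies when the maximum in \eqref{eq:def} is taken over all $y,w,w'$.
\end{rem}

We next reduce the number of states. Since \eqref{eq:def} is a maximum over pasts, however unlikely, each row needs to be active only rarely. This lets all the rows share a single binary coordinate.

\begin{thm}\label{thm:six}
For every $n\ge2$ and every valid $n\times n$ matrix $H$, the conclusion of Theorem \ref{thm:main} holds with the six-element set $\Omega=\{0,1,*\}\times\{0,1\}$.
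\end{thm}

\begin{proof}
Fix $\delta\in(0,1)$ such that $n\delta$ is smaller than every positive entry of $H$. A parameter $\eps\in(0,1)$ will be chosen at the end. Take the bits $Z_{kt}$ as above, together with bits $N_t$ and symbols $A_t\in\{0,1,*\}$ for $1\le t\le n$, all independent, where
\[
\Prob\{N_t=1\}=\delta,\qquad \Prob\{A_t=0\}=\Prob\{A_t=1\}=\eps/2.
\]
Say that $k$ \emph{claims} $t$ if $k<t$, $A_k\ne*$ and $h_{kt}>0$. Let $\mu$ be the law of the sequence $X_t=(A_t,Y_t)$, where
\[
Y_t=\begin{cases}
A_kZ_{kt}&\text{if $k$ is the least index that claims $t$,}\\
N_t&\text{if no index claims $t$.}
\end{cases}
\]

Fix $i<j$. As before, $X_1^i$ reveals $A_1^i$ and is independent of the other variables that enter $X_j^n$, so conditioning amounts to substituting values for $A_1^i$. Fix a value of $A_1^{i-1}$, and let $\nu_a$ be the resulting law of $X_j^n$ when $A_i=a$. Every value of $A_1^{i-1}$ is possible, and every possible $X_1^{i-1}$ can be followed by each value of $A_i$. Hence $\etab_{ij}(\mu)$ is the largest distance among $\nu_0,\nu_1,\nu_*$, maximized over the value of $A_1^{i-1}$.

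Let $I$ be the set of $t\ge j$ that have $h_{it}>0$ and are claimed by no $k<i$; it is determined by $A_1^{i-1}$. Split $X_j^n$ into $Y_I=(Y_t)_{t\in I}$ and the remaining part $G$. The value of $A_i$ has no effect on $G$, and $G$ is independent of $(Z_{it},N_t)_{t\in I}$. If $I$ is empty, the three laws coincide. By (P3), this settles the case $h_{ij}=0$, so assume that $h_{ij}>0$ and $I\neq\emptyset$.

For $a\in\{0,1\}$ we have $\nu_a=\calL(G)\times P_a$, where $P_a$ is the law of $(aZ_{it})_{t\in I}$. Since $P_0$ is the point mass at $\zero$, \eqref{eq:tel} gives
\begin{equation}\label{eq:01}
\TV{\nu_1-\nu_0}=1-P_1(\zero)=1-\prod_{t\in I}q_{it}\le h_{ij}.
\end{equation}
Equality holds when $A_1=\cdots=A_{i-1}=*$. Indeed, every $t\ge j$ outside $I$ then has $h_{it}=0$, and so $q_{it}=1$.

It remains to arrange that $\TV{\nu_*-\nu_a}\le h_{ij}$ for $a\in\{0,1\}$. The law $Q$ of $(N_t)_{t\in I}$ is strictly positive, and $Q(\zero)\ge1-n\delta>1-h_{ij}$. Also $P_a(\zero)\ge1-h_{ij}$, by \eqref{eq:01}. It follows that
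\[
\sum_x\min\{P_a(x),Q(x)\}>1-h_{ij}.
\]
To see this, note that if $P_a(\zero)=1$, the term $x=\zero$ alone exceeds $1-h_{ij}$. Otherwise that term is at least $1-h_{ij}$ and some other term is positive. Thus $\TV{Q-P_a}<h_{ij}$.

When $A_i=*$, we have $Y_I=(N_t)_{t\in I}$ unless $A_k\ne*$ for some $k>i$, an event of probability at most $n\eps$. By \eqref{eq:tv}, $\nu_*$ is within $n\eps$ of $\calL(G)\times Q$, whence
\[
\TV{\nu_*-\nu_a}\le n\eps+\TV{Q-P_a}.
\]
The measures $P_a$ and $Q$ do not depend on $\eps$, and there are finitely many choices of $i,j,I,a$. A sufficiently small $\eps$ therefore makes the right-hand side at most $h_{ij}$ in every case.
\end{proof}

\begin{rem}
With the definition \eqref{eq:def}, two states do not always suffice. If $n=3$, $|\Omega|=2$ and $\etab_{13}=1$, then the two conditional laws of $X_3$ given $X_1$ are point masses. So $X_3$ is almost surely a function of $X_1$, which forces $\etab_{23}=0$. We do not know whether six can be replaced by three, four or five.
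\end{rem}

Finally, let $\mu$ be a probability measure on $\Omega^{\N}$. Its \emph{$\eta$-mixing rate} \cite{kont07} is $R_\mu(n)=\Vert\Delta_n\Vert_\infty$, where $\Delta_n$ is formed from the law of $X_1^n$. A single coordinate of our first construction is enough to prescribe it. The following statement strengthens \cite[Corollary 2.9]{kont07}.

\begin{prop}\label{prop:rate}
Let $r:\N\to\R$ be nondecreasing, with $1\le r(n)\le n$ for all $n\ge1$. There is a probability measure $\mu$ on $\{0,1\}^{\N}$ with $R_\mu(n)=r(n)$ for all $n\ge1$.
\end{prop}

\begin{proof}
For $t\ge2$, put $q_t=(t-r(t))/(t-r(t-1))$. The denominator is at least $1$, and $q_t\in[0,1]$. Take independent bits $B,Z_2,Z_3,\ldots$, with $B$ fair and $\Prob\{Z_t=0\}=q_t$. Let $\mu$ be the law of $(B,BZ_2,BZ_3,\ldots)$.

Consider the first $n$ terms. For $i<j$, the law of $X_j^n$ given $X_1^i$ depends only on $X_1$, so $\etab_{ij}=0$ when $i\ge2$. Given $X_1=0$ we have $X_j^n=\zero$, so $\etab_{1j}=1-\prod_{t=j}^nq_t$. Hence $R_\mu(n)$ is the sum of the first row of $\Delta_n$, and for $n\ge2$,
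\[
n-R_\mu(n)=\sum_{j=2}^n\prod_{t=j}^nq_t
=q_n\Bigl(1+\sum_{j=2}^{n-1}\prod_{t=j}^{n-1}q_t\Bigr)
=q_n\bigl(n-R_\mu(n-1)\bigr).
\]
By the choice of $q_n$, the function $r$ satisfies the same recursion, and $R_\mu(1)=1=r(1)$.
\end{proof}

\end{document}
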